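# The order of nearly tight linear interval observers: sharp bounds for parameter-varying and switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states a linear interval observer needs in order to stay within $\varepsilon$ of the tightest interval-valued estimator. The plant is a uniformly exponentially stable discrete-time linear system with $n\ge2$ states and a known but arbitrary mode sequence. Output injection gains, if any, are fixed beforehand. We prove that (i) a cooperative observer of order $O(\varepsilon^{-(n-1)})$ always exists; (ii) under an accessibility and oscillation hypothesis, which requires a continuum of modes, the least order of a linear observer is $\varepsilon^{-(n-1)}\exp(-\Theta(\sqrt{\ln(1/\varepsilon)}))$; (iii) with finitely many modes the exponent is always below $n-1$, but suitable three-mode systems bring it arbitrarily close to $n-1$. With a nonlinear output map, $O(\ln(1/\varepsilon))$ states always suffice.

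## 1 Introduction

An interval observer computes guaranteed bounds on the state of an uncertain system. For linear, switched and parameter-varying plants, the usual observer is itself a linear system, made cooperative by a choice of gains or coordinates [3, 4, 5, 6, 7] or by a lift to higher dimension [8]. Such observers are simple to run, but their intervals are generally wider than necessary.

Bako and Andrieu [1, 2] identified the tightest estimator for given gains. Its radius is a convolution with the absolute value of the impulse response. For time-invariant systems, they use a Hankel rank test to decide whether this radius has a linear realization. For switched systems they leave the realization problem aside, with a pointer to [9], and turn to over-approximations [1, Section 5.1]. This raises the question of how close a linear observer of a given order can come to the tightest estimator.

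Let $d(\varepsilon)$ be the least order of a linear observer, with mode-dependent matrices, whose radius exceeds the tightest one by at most $\varepsilon$. For a stable time-invariant plant, a delay line gives $d(\varepsilon)=O(\ln(1/\varepsilon))$. We show that a varying mode can change this completely. For uniformly exponentially stable systems that satisfy an accessibility and oscillation hypothesis (Assumption 2),

$$\varepsilon^{-(n-1)}\,\mathrm e^{-C\sqrt{\ln(1/\varepsilon)}}\ \le\ d(\varepsilon)\ \le\ \varepsilon^{-(n-1)}\,\mathrm e^{-c\sqrt{\ln(1/\varepsilon)}}\tag{1}$$

for small $\varepsilon$. The hypothesis holds for generic polytopic systems as soon as one matrix of the polytope has only nonreal dominant eigenvalues. For finitely many modes we determine the worst-case exponent, which is again $n-1$, but not the exponent of each individual system.

When (1) holds, it has three consequences.

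- A cooperative observer built on a grid of directions is optimal up to a factor $\varepsilon^{-o(1)}$. No lift or change of coordinates improves its exponent, and neither does giving up cooperativity.
- Linear observers need exponentially more states than estimators that store generators, such as truncated [1] or zonotopic [10] ones.
- The rank needed to approximate the Hankel matrix entrywise underestimates the order by a power of $1/\varepsilon$ (Remark 2).

The lower bound therefore needs an argument that involves many time steps at once. It shows that the response of a low-order system has little high-frequency content as a function of the transition matrix, whereas the absolute value has a corner.

This argument is inspired by quasirandom groups [12] and by obstructions to low-dimensional approximate representations [13, 14]. Those works concern finite groups and norm-controlled maps, while no bound is imposed here on the observer matrices. The cooperative construction is a quantitative form of the classical polyhedral lift [11]. The gain over it comes from random projections, which have been used for widths of function classes [18] and for entrywise approximation of matrices [16] and tensor trains [17]. To our knowledge, the law (1) and the worst-case exponent are new.

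**Outline.** Section 2 states the problem. Section 3 constructs the observers, and Section 4 proves the matching lower bound. Section 5 treats convex sets of modes and systems with three modes. Section 6 concludes.

**Notations.** Absolute values and inequalities are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced norm, $e_j$ a coordinate vector and $\mathbf 1$ a vector of ones. Throughout,

$$m=n-1\ge1,\qquad L=\ln(1/\varepsilon).$$

For a word $\omega=i_1\cdots i_k$ of modes, $|\omega|=k$ and $F_\omega=F_{i_k}\cdots F_{i_1}$. The empty word gives the identity. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on the system and may change from line to line.

## 2 Preliminaries

### 2.1 Estimation problem settings

Consider

$$x(t+1)=F_{\sigma(t)}x(t)+G_{\sigma(t)}s(t),\qquad x(t)\in\mathbb R^n,\quad s(t)\in\mathbb R^{n_s}.\tag{2}$$

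The mode $\sigma(t)\in\mathbb S$ is arbitrary but known. The set $\mathbb S$ is finite for a switched system and may be infinite for a parameter-varying one. We write $\Sigma=\{F_i:i\in\mathbb S\}$. As in [1], equation (2) describes either a plant in open loop or a plant rewritten with given output injection gains.

**Assumption 1.** The matrices $G_i$ are bounded, and $\|F_\omega\|\le C\lambda^{|\omega|}$ for all words $\omega$ and some $\lambda\in(0,1)$.

Let $x(0)$ and $s(t)$ lie in known intervals with radii $p_x(0)$ and $p_s(t)$. By [1, Section 5.1], the center of the tightest interval containing $x(t)$ obeys (2), driven by the centers of the data. Its radius is

$$p_x(t)=|F_{\sigma(0)\cdots\sigma(t-1)}|\,p_x(0)+\sum_{k=0}^{t-1}|F_{\sigma(k+1)\cdots\sigma(t-1)}G_{\sigma(k)}|\,p_s(k).\tag{3}$$

The center costs only $n$ states, so we concentrate on the radius.

**Definition 1.** A *linear observer of order* $d\ge1$ is a system

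$$\phi(t+1)=\mathcal A_{\sigma(t)}\phi(t)+\mathcal B_{\sigma(t)}p_s(t),\qquad \phi(0)=\mathcal B_{\rm in}\,p_x(0),\qquad \hat p(t)=\mathcal C\phi(t),\tag{4}$$

with $\phi(t)\in\mathbb R^d$. The matrices may depend on the mode in any way. The observer is *cooperative* if all its matrices are nonnegative. It is *$\varepsilon$-tight* if

$$p_x(t)\le\hat p(t)\le p_x(t)+\varepsilon\mathbf 1$$

for all $t$, all $\sigma$ and all data radii with entries in $[0,1]$. The least order of an $\varepsilon$-tight linear observer is denoted by $d(\varepsilon)$.

All observers constructed below are uniformly exponentially stable, with bounded input matrices. The lower bounds do not require this.

**Remark 1.** Suppose that an interval estimator for (2) is a mode-dependent linear system driven by the upper and lower bounds of the data. On data with zero centers, its half-width has the form (4), with the same order. The lower bounds therefore apply to it.

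Linearity of the output map is essential. One can store the generators in (3) whose words have length below $q$, take absolute values at the output, and bound the remaining terms by $C\lambda^q\mathbf 1$. This variant of the truncated estimator of [1] has excess at most $\varepsilon$ and stores $O(L)$ numbers.

### 2.2 Additional technical material

A *source* $b$ is a column of $I_n$ or of some $G_i$. The corresponding column of $\mathcal B_{\rm in}$ or $\mathcal B_i$ is denoted by $\hat b$. We call $\mathcal C\mathcal A_\omega\hat b$ the *response* of (4), and

$$\mathcal E(\omega,b)=\mathcal C\mathcal A_\omega\hat b-|F_\omega b|$$

its *excess*.

**Lemma 1.** *An $\varepsilon$-tight observer satisfies $0\le\mathcal E(\omega,b)\le\varepsilon\mathbf 1$ for all $\omega,b$. Conversely, an observer is $\varepsilon$-tight if $0\le\mathcal E(\omega,b)\le\epsilon_{|\omega|}\mathbf 1$ for all $\omega,b$, where $(n+n_s)\sum_k\epsilon_k\le\varepsilon$.*

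*Proof.* For the first claim, set one entry of $p_x(0)$ or $p_s(0)$ to $1$ and all other radii to $0$. For the second, $\hat p(t)-p_x(t)$ is a sum of excesses with coefficients in $[0,1]$, and at most $n+n_s$ of them have any given word length. ∎

We use two interconnections, both of which preserve stability. A *parallel connection* adds orders and responses. A *chain* consists of copies $0,\dots,q$ of a system. The input enters copy $0$, each copy passes its state to the next through $\mathcal A_i$, and copy $q$ passes its state to itself. With a separate output matrix for each copy, the chain multiplies the response by an arbitrary matrix depending on $\min(|\omega|,q)$.

We also use the Johnson–Lindenstrauss lemma [15] in its inner product form. Given $N\ge2$ vectors in a Euclidean space and $0<\gamma\le1/2$, there is a linear map $S$ of rank $O(\gamma^{-2}\ln N)$ such that

$$|\langle Su,Sv\rangle-\langle u,v\rangle|\le\gamma\|u\|\|v\|\tag{5}$$

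for any two of these vectors. The implied constant is absolute.

## 3 Over-approximations of the tightest estimator

Assumption 1 is in force throughout this section.

### 3.1 A cooperative approximation

**Lemma 2.** *There is $\nu\in(0,1)$ with the following property. For $0<\delta\le(1-\lambda)/2$, there are a cooperative stable system $(\mathcal A_i,\mathcal C)$ of order $D\le C\delta^{-m}$ and a map $\alpha:\mathbb R^n\to\mathbb R_+^D$ such that, for all $b\in\mathbb R^n$ and all $\omega$,*

$$0\le\mathcal C\mathcal A_\omega\alpha(b)-|F_\omega b|\le C\delta\,\nu^{|\omega|}\|b\|\,\mathbf 1.$$

*Proof.* The norm $\|x\|_*=\sup_\omega\lambda^{-|\omega|}\|F_\omega x\|$ satisfies $\|x\|\le\|x\|_*\le C\|x\|$ and $\|F_ix\|_*\le\lambda\|x\|_*$. Subdivide the facets of $[-1,1]^n$ into cubes of side about $c\delta$, and normalize their vertices in this norm. This gives vectors $x_1,\dots,x_D$ such that every $x\ne0$ can be written as $\sum_l\alpha_l(x)x_l$ with $\alpha_l(x)\ge0$, using only those $x_l$ within $\|\cdot\|_*$-distance $\delta$ of $x/\|x\|_*$. Put $\alpha(0)=0$.

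The triangle inequality gives $\|\alpha(x)\|_1\le\|x\|_*/(1-\delta)$. Hence every seminorm $h\le\kappa\|\cdot\|_*$ satisfies

$$\sum_l\alpha_l(x)h(x_l)\le\frac{h(x)+\kappa\delta\|x\|_*}{1-\delta}\le h(x)+4\kappa\delta\|x\|_*.\tag{6}$$

Set $Y=[x_1\ \cdots\ x_D]$, $\mathcal C=|Y|$ and $\mathcal A_i=[\alpha(F_ix_1)\ \cdots\ \alpha(F_ix_D)]$. The induced $1$-norm of $\mathcal A_i$ is at most $\mu=2\lambda/(1+\lambda)<1$. Since $Y\mathcal A_i=F_iY$,

$$\mathcal C\mathcal A_\omega\alpha(b)\ge|Y\mathcal A_\omega\alpha(b)|=|F_\omega b|.$$

For the upper estimate, fix $\omega=i_1\cdots i_r$ and a coordinate $j$. For $0\le k\le r$, put

$$\phi_k=\mathcal A_{i_1\cdots i_k}\alpha(b),\qquad h_k(x)=|e_j^\top F_{i_{k+1}\cdots i_r}x|,\qquad S_k=\sum_l(\phi_k)_l\,h_k(x_l).$$

Then $\|\phi_k\|_1\le2\mu^k\|b\|_*$ and $h_k\le\lambda^{r-k}\|\cdot\|_*$. By (6), the difference $S_0-h_0(b)$ and each difference $S_k-S_{k-1}$ are at most $8\delta\mu^r\|b\|_*$. The $j$th entry of the excess is $S_r-h_0(b)\le8(r+1)\delta\mu^r\|b\|_*$. Any $\nu\in(\mu,1)$ therefore works. ∎

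### 3.2 A compressed approximation for recent inputs

By Lemma 2, old inputs tolerate a coarser grid. Recent inputs need full resolution, but they undergo few transitions, so their representation can be compressed.

**Lemma 3.** *For every integer $T\ge3$ and every $0<\varepsilon\le1/3$, there is a stable system (4) of order at most $C^TL\,\varepsilon^{-m+1/(2T)}$ whose response vanishes for $|\omega|\ge T$ and whose excess satisfies*

$$0\le\mathcal E(\omega,b)\le\frac{\varepsilon}{2T(n+n_s)}\mathbf 1\qquad\text{for }|\omega|<T.$$

*Proof.* Let $K\ge2$ be an integer, to be chosen at the end, and let $M=\max(1,\sup_i\|F_i\|)$. Replace each $F_i$ by a nearest member of a $1/K$-net of $\Sigma$. The net has at most $(CK)^{n^2}$ members, and products of length below $T$ change by at most $TM^T/K$. We treat one output coordinate $j$ at a time.

*Step 1: smoothing.* Equip the unit sphere of $\mathbb R^n$ with its uniform probability measure. Functions on it are extended to $\mathbb R^n$ by positive homogeneity of degree one. Put $f_y(x)=|y^\top x|$, and let $\mathcal Z_R$ be the set of probability averages of functions $f_y$ with $\|y\|\le R$. The operator $U_if=f\circ F_i$ has norm at most $M$ for the supremum norm. Since $U_if_y=f_{F_i^\top y}$, it maps $\mathcal Z_R$ into $\mathcal Z_{MR}$.

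Let $\mathcal P$ be the space of polynomials of degree at most $K$, restricted to the sphere. Its dimension $D$ satisfies $K\le D\le CK^m$. There is a polynomial $\kappa$ of degree at most $K$, nonnegative on $[-1,1]$, such that for every unit vector $x$,

$$\int\kappa(x^\top z)\,dz=1,\qquad\int\kappa(x^\top z)\,\|x-z\|\,dz\le C/K.$$

One may take the classical Jackson kernel $\kappa(\cos\vartheta)\propto(\sin(k\vartheta/2)/\sin(\vartheta/2))^{2n}$ with $k=\lfloor K/n\rfloor+1$; see [19].

The operator $Jf(x)=\int\kappa(x^\top z)f(z)\,dz$ maps into $\mathcal P$ and does not increase the supremum norm. For $f\in\mathcal Z_R$, it satisfies $\|Jf-f\|_\infty\le CR/K$. For unit vectors $x,y$, the reflection that exchanges them gives

$$Jf_y(x)=Jf_x(y)=\int\kappa(y^\top z)f_z(x)\,dz.$$

Hence $J\mathcal Z_R\subset\mathcal Z_R$. Define $v_\emptyset=Jf_{e_j}$ and $v_{i\omega}=JU_iv_\omega$. By induction on $k=|\omega|$,

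$$v_\omega\in\mathcal Z_{M^k}\cap\mathcal P,\qquad\|v_\omega-f_{F_\omega^\top e_j}\|_\infty\le C(k+1)M^k/K.\tag{7}$$

*Step 2: a coarse subspace.* Partition the sphere into $O(\Delta^{-m})$ cells of diameter at most $\Delta=K^{-5/6}$. For unit $y$, the function $f_y$ is linear on every cell where $y^\top x$ does not change sign. The other cells lie in the band $|y^\top x|\le\Delta$, which has measure $O(\Delta)$. Thus $f_y$ is within $L^2$-distance $C\Delta^{3/2}$ of the space of cellwise linear functions.

Let $\mathcal V$ be the orthogonal projection of that space onto $\mathcal P$. Averaging over $y$ gives

$$\dim\mathcal V\le CK^{5m/6},\qquad\operatorname{dist}_{L^2}(v,\mathcal V)\le CRK^{-5/4}\quad\text{for }v\in\mathcal Z_R\cap\mathcal P.\tag{8}$$

*Step 3: compression.* Given $N$ functions $v\in\mathcal P$ and $1\le\Gamma\le\sqrt D$, we claim that there is a linear map $\Pi:\mathcal P\to\mathcal P$ such that, for each of them,

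$$\|\Pi v-v\|_\infty\le\Gamma\operatorname{dist}_{L^2}(v,\mathcal V),\qquad\operatorname{rank}\Pi\le\dim\mathcal V+CD\,\Gamma^{-2}\ln(NK).\tag{9}$$

By rotation invariance, evaluation at a point of the sphere is represented in $\mathcal P$ by a vector of $L^2$-norm $\sqrt D$. By Bernstein's inequality on great circles, the supremum norm on $\mathcal P$ is at most twice the maximum modulus over a geodesic $1/(2K)$-net, which has $O(K^m)$ points.

Let $P_{\mathcal V}$ be the orthogonal projector onto $\mathcal V$. Apply (5), with $\gamma=\Gamma/(2\sqrt D)$, to the evaluation vectors of the net and the vectors $v-P_{\mathcal V}v$. Then $\Pi=P_{\mathcal V}+S^*S(I-P_{\mathcal V})$ satisfies (9).

*Step 4: propagation.* Take $\Gamma=K^{1/(4T)}$ and $\tilde v_\emptyset=v_\emptyset$. Once $\tilde v_\omega$ is defined for $|\omega|=k<T-1$, apply Step 3 to all the functions $JU_i\tilde v_\omega$. Call the resulting map $\Pi_{k+1}$ and set $\tilde v_{i\omega}=\Pi_{k+1}JU_i\tilde v_\omega$. There are at most $(CK)^{n^2T}$ such functions, and $5m/6\le m-1/(2T)$, so

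$$\operatorname{rank}\Pi_{k+1}\le CT\,K^{m-1/(2T)}\ln K.$$

Let $\epsilon_k=\max_{|\omega|=k}\|\tilde v_\omega-v_\omega\|_\infty$, so that $\epsilon_0=0$. By (7)–(9),

$$\epsilon_{k+1}\le M\epsilon_k+\Gamma\big(M\epsilon_k+CM^{k+1}K^{-5/4}\big).$$

Therefore $\epsilon_k\le CM^k(1+\Gamma)^kK^{-5/4}\le C(2M)^T/K$. It follows that $\tilde v_\omega(b)$ is within $C^T/K$ of $|e_j^\top F_\omega b|$ for every source $b$ and every $|\omega|<T$, also for the original modes.

*Step 5: realization.* Let $\mathcal H$ be the external direct sum of $\mathcal H_0=\operatorname{span}\{v_\emptyset\}$ and $\mathcal H_k=\operatorname{range}\Pi_k$ for $1\le k<T$. Let $\mathcal N_i$ map $\mathcal H_k$ to $\mathcal H_{k+1}$ by $\Pi_{k+1}JU_i$, and let it vanish on $\mathcal H_{T-1}$.

Take the dual of $\mathcal H$ as state space, with $\mathcal A_i=\mathcal N_i^*$. Let $\hat b$ be the functional $(h_k)\mapsto\sum_kh_k(b)$, and let the output be evaluation at $v_\emptyset\in\mathcal H_0$. The response to $\omega=i_1\cdots i_k$ is $\hat b(\mathcal N_{i_1}\cdots\mathcal N_{i_k}v_\emptyset)$. This equals $\tilde v_\omega(b)$ for $k<T$ and zero otherwise. The system is stable because all its products of length $T$ vanish.

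Connect the $n$ coordinates in parallel. With a delay line of order $T$, add the error bound $(C^T/K)\mathbf 1$ to the responses with $|\omega|<T$. Their excesses then lie between $0$ and $(2C^T/K)\mathbf 1$. The total order is at most $CT^2K^{m-1/(2T)}\ln K$. Choosing $K=\lceil C_1^T/\varepsilon\rceil$ with $C_1$ large proves the lemma. ∎

**Remark 2.** The Hankel matrix of (3) has entries $|e_j^\top F_{\omega''}F_{\omega'}b|=f_y(x)$, where the row determines $y$, the column determines $x$, and both vectors are bounded. Apply (9), with $\Gamma=K^{1/4}$ and $K\asymp1/\varepsilon$, to the functions $Jf_y$ with $y$ in a $1/K$-net. This shows that the entire Hankel matrix is entrywise within $\varepsilon$ of a matrix of rank $O(\varepsilon^{-m+1/6})$. Its entrywise approximate rank therefore cannot prove the lower bound in (1).

### 3.3 Upper bounds on the order

**Theorem 1.** *Under Assumption 1, the following hold for all sufficiently small $\varepsilon$.*

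*(a) There is a cooperative $\varepsilon$-tight observer of order at most $C\varepsilon^{-m}$.*

*(b) $d(\varepsilon)\le\varepsilon^{-m}\mathrm e^{-c\sqrt L}$.*

*(c) If $\mathbb S$ is finite, then $d(\varepsilon)\le\varepsilon^{-m+c}$.*

*Proof.* (a) Apply Lemmas 1 and 2 with $\delta=c\varepsilon$.

(b) Use Lemma 3 for words shorter than $T$. In parallel, use a chain of $T+1$ copies of the system of Lemma 2, with $\delta=c\varepsilon\nu^{-T}$, and read only its last copy. The excess bounds for lengths $k\ge T$ sum to $C\delta\nu^T\le\varepsilon/(2(n+n_s))$. Lemma 1 gives

$$d(\varepsilon)\le\varepsilon^{-m}\big(C^TL\,\mathrm e^{-L/(2T)}+CT\nu^{mT}\big).$$

Take $T=\lceil\tau\sqrt L\rceil$ with $\tau>0$ a small constant.

(c) Introduce one state for each pair $(b,\omega)$ with $|\omega|<q$, with output column $|F_\omega b|$. The source $b$ enters at $(b,\emptyset)$. Mode $i$ moves $(b,\omega)$ to $(b,\omega i)$. When $|\omega i|=q$, it instead injects $\alpha(F_{\omega i}b)$ into the system of Lemma 2.

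The injected vectors $F_{\omega i}b$ have norm at most $C\lambda^q$, so $\delta=c\varepsilon\lambda^{-q}$ suffices. The order is at most $C^q+C\varepsilon^{-m}\lambda^{mq}$. Take $q=\lceil\tau L\rceil$ with $\tau>0$ small. ∎

## 4 A lower bound on the order

### 4.1 A Fourier estimate for matrix products

Fix an integer $T\ge1$ and a number $\eta$ with

$$0<\eta\le\frac1{3n(T+1)}.\tag{10}$$

Consider parameters $a_0=\beta_0$ and $a_k=(\Lambda_k,\beta_k)$ for $1\le k\le T$. Here $\beta_k\in[-\eta,\eta]^m$, and $\Lambda_k$ is a diagonal $m\times m$ matrix with diagonal entries in $[1,1+\eta]$. Define

$$z_0=\beta_0,\qquad z_k=\Lambda_kz_{k-1}+\beta_k,\qquad Z=\mathbf 1^\top z_T.$$

By (10), $|Z|\le1$. In expectations, all scalar parameters are independent and uniform on their intervals.

A real function $g$ of the parameters has *width* $d$ if

$$g=X_T(a_T)\cdots X_1(a_1)X_0(a_0),$$

where $X_0$ is a real $d\times1$ matrix, $X_T$ is $1\times d$, and the other factors are $d\times d$.

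**Lemma 4.** *Let $g$ have width $d$, with measurable factors that take finitely many values, and suppose that $|g|\le2$ everywhere. If $|\tau|\ge K>0$, then*

$$\big|\mathbb E[g\,\mathrm e^{\mathrm i\tau Z}]\big|\le2\theta^{T/2},\qquad\text{where }\ \theta=d\Big(\frac{\pi}{\eta^2K}\Big)^m.$$

*Proof.* By conjugation, we may assume $\tau\ge K$. Let $\Xi=[K,\infty)^m$ and

$$u_k(\xi)=\mathbb E\big[X_k(a_k)\cdots X_0(a_0)\,\mathrm e^{\mathrm i\xi^\top z_k}\big].$$

Let $\mathcal R_k$ be the finite set of rows $X_T(a_T)\cdots X_{k+1}(a_{k+1})$, with $\mathcal R_T=\{1\}$. Put

$$N_k=\max_{r\in\mathcal R_k}\|ru_k\|_{L^2(\Xi)}.$$

For any bounded measurable function $h$ of $\beta$, Plancherel's theorem gives

$$\int_{\mathbb R^m}\big|\mathbb E_\beta[h(\beta)\mathrm e^{\mathrm i\xi^\top\beta}]\big|^2d\xi=(\pi/\eta)^m\,\mathbb E_\beta|h|^2.\tag{11}$$

In particular, $N_0^2\le4(\pi/\eta)^m$.

Suppose that $N_{k-1}$ is finite. The functions $r'u_{k-1}$ with $r'\in\mathcal R_{k-1}$ span a subspace of $L^2(\Xi)$ of dimension at most $d$, consisting of continuous functions. Let $(\varphi_l)$ be an orthonormal basis of it. Fix $r\in\mathcal R_k$. Since $rX_k(\Lambda,\beta)\in\mathcal R_{k-1}$, we have on $\Xi$

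$$rX_k(\Lambda,\beta)\,u_{k-1}=\sum_lh_l(\Lambda,\beta)\varphi_l,\qquad\sum_l|h_l(\Lambda,\beta)|^2\le N_{k-1}^2.$$

If $\xi\in\Xi$, then $\Lambda\xi\in\Xi$, and independence gives

$$ru_k(\xi)=\mathbb E_\Lambda\sum_l\varphi_l(\Lambda\xi)\,\mathbb E_\beta\big[h_l(\Lambda,\beta)\mathrm e^{\mathrm i\xi^\top\beta}\big].$$

The random vector $\Lambda\xi$ has density at most $(\eta K)^{-m}$. Hence $\mathbb E_\Lambda\sum_l|\varphi_l(\Lambda\xi)|^2\le d(\eta K)^{-m}$. By the Cauchy–Schwarz inequality,

$$|ru_k(\xi)|^2\le\frac d{(\eta K)^m}\,\mathbb E_\Lambda\sum_l\big|\mathbb E_\beta[h_l(\Lambda,\beta)\mathrm e^{\mathrm i\xi^\top\beta}]\big|^2.\tag{12}$$

Integrating over $\Xi$ and using (11) yields $N_k^2\le\theta N_{k-1}^2$. Finally, apply (12) with $k=T$ and $\xi=\tau\mathbf 1$:

$$|u_T(\tau\mathbf 1)|^2\le d(\eta K)^{-m}N_{T-1}^2\le4\theta^T.\qquad∎$$

### 4.2 Approximating the absolute value

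**Proposition 1.** *There is $c_0>0$, depending only on $n$, with the following property. If $0<\epsilon\le1/2$ and a function $g$ of width $d$ satisfies $\big|g-|Z|\big|\le\epsilon$ for all parameter values, then*

$$d\ge c_0\,\eta^{2m}\,\epsilon^{-m+4/T}.$$

*No regularity or boundedness of the factors of $g$ is required.*

*Proof.* Round each $a_k$ to a sufficiently fine finite grid before applying $X_k$. The resulting function, still called $g$, is within $2\epsilon$ of $|Z|$ and satisfies the hypotheses of Lemma 4.

Given the $\Lambda_k$, the variable $Z$ is a sum of at least two independent centered uniform variables, each on an interval of length at least $2\eta$. Its conditional density is therefore even, log-concave and Lipschitz with constant $1/(4\eta^2)$. The density $\varrho$ of $Z$ has the same Lipschitz bound and is maximal at $0$. Since $|Z|\le1$, we have $\varrho(0)\ge1/2$.

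Fix a real smooth function $\chi$ with compact support in $(1,2)$ and with $\int\chi(\tau)\tau^{-2}d\tau=-1/2$. Put $\psi(t)=\int\chi(\tau)\cos(\tau t)\,d\tau$. This Schwartz function is the second derivative of $\Psi(t)=-\int\chi(\tau)\tau^{-2}\cos(\tau t)\,d\tau$, so

$$\int|t|\psi(t)\,dt=2\Psi(0)=1.$$

Set $K=1/(4\epsilon\|\psi\|_1)$. Then

$$\begin{aligned}K^2\,\mathbb E[g\,\psi(KZ)]&\ge\int|t|\psi(t)\varrho(t/K)\,dt-2\epsilon K\varrho(0)\|\psi\|_1\\&\ge\frac{\varrho(0)}2-\frac{\|t^2\psi\|_1}{4\eta^2K}.\end{aligned}$$

If $\eta^2K<2\|t^2\psi\|_1$, then $\eta^2/\epsilon$ is bounded by an absolute constant, and the claim follows from $d\ge1$. Otherwise the right side is at least $1/8$. By Lemma 4, the left side is at most $2K^2\|\chi\|_1\theta^{T/2}$. Hence $\theta\ge c\,\epsilon^{4/T}$ with an absolute constant $c$. The claim follows from $d=\theta(\eta^2K/\pi)^m$. ∎

### 4.3 The matching lower bound

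We now find the variable $Z$ inside the impulse response. Let $y,b\in\mathbb R^n$ be nonzero and orthogonal. Choose an orthogonal matrix $Q$ with $Q^\top b=\|b\|e_n$ and $Q^\top y=\|y\|(e_1+\dots+e_m)/\sqrt m$. With $\Lambda_0=I$, put

$$H_k=Q\begin{bmatrix}\Lambda_k&\beta_k\\0&1\end{bmatrix}Q^\top.$$

Then

$$\|H_k-I\|\le n\eta,\qquad y^\top H_T\cdots H_0\,b=\frac{\|y\|\|b\|}{\sqrt m}\,Z.\tag{13}$$

Define

$$\mathcal W_\ell=\{\varsigma F_\omega:\ |\omega|=\ell,\ 1\le\varsigma\le2\}\subset\mathbb R^{n\times n}.$$

We call $\Sigma$ *accessible* if some $\mathcal W_\ell$ has nonempty interior. We call a real matrix *oscillatory* if none of its eigenvalues of largest modulus is real. The latter is an open condition.

**Assumption 2.** Some $\mathcal W_\ell$ has an oscillatory interior point.

**Lemma 5.** *For $0\le k\le T$, let $W_k$ be an invertible interior point of some $\mathcal W_{\ell_k}$. Put $V_0=I$ and $V_{k+1}=W_kV_k$. Suppose that, for a source $b$, an index $j$ and words $\omega',\omega''$, the vectors*

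$$b'=F_{\omega'}b,\qquad y=(F_{\omega''}V_{T+1})^\top e_j$$

*are nonzero and orthogonal. Let $\eta$ satisfy (10) and be so small that $V_{k+1}HV_k^{-1}\in\mathcal W_{\ell_k}$ for all $k$ whenever $\|H-I\|\le n\eta$. Put $\gamma=2^{-T-1}\|y\|\|b'\|/\sqrt m$. Then*

$$d(\varepsilon)\ge c_0\,\eta^{2m}(\varepsilon/\gamma)^{-m+4/T}\qquad\text{for }0<\varepsilon\le\gamma/2.$$

*Proof.* Form the matrices $H_k$ for the pair $(y,b')$. For each value of $a_k$, choose a word $\omega_k$ of length $\ell_k$ and a scalar $\varsigma_k\in[1,2]$ with $\varsigma_kF_{\omega_k}=V_{k+1}H_kV_k^{-1}$. For $\omega=\omega'\omega_0\cdots\omega_T\omega''$ the product telescopes, and (13) gives

$$\varsigma_0\cdots\varsigma_T\,e_j^\top F_\omega b=2^{T+1}\gamma Z.$$

For an $\varepsilon$-tight observer of order $d$, the function

$$g=2^{-T-1}\gamma^{-1}\varsigma_0\cdots\varsigma_T\,e_j^\top\mathcal C\mathcal A_\omega\hat b$$

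has width $d$. By Lemma 1, it is within $\varepsilon/\gamma$ of $|Z|$. Apply Proposition 1. ∎

We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 2, there are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$\varepsilon^{-(n-1)}\,\mathrm e^{-C\sqrt{\ln(1/\varepsilon)}}\le d(\varepsilon)\le\varepsilon^{-(n-1)}\,\mathrm e^{-c\sqrt{\ln(1/\varepsilon)}}.$$

*Proof.* The upper bound is Theorem 1(b). For the lower bound, fix any nonzero source $b$ and an oscillatory interior point $W$ of $\mathcal W_\ell$.

After a small perturbation, $W$ is invertible, has simple eigenvalues, and has exactly two of largest modulus, namely $r\mathrm e^{\pm\mathrm i\vartheta_0}$ with $0<\vartheta_0<\pi$. Let $\Pi$ be the rank-one spectral projector for $r\mathrm e^{\mathrm i\vartheta_0}$. After conjugating $W$ by a generic matrix near $I$, we may also assume that $e_1^\top\Pi b\ne0$. Put

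$$W(\vartheta)=W+2r\operatorname{Re}\big((\mathrm e^{\mathrm i\vartheta}-\mathrm e^{\mathrm i\vartheta_0})\Pi\big).$$

For $\vartheta$ in a small compact interval around $\vartheta_0$, these matrices have uniformly bounded inverses, and balls of a fixed radius around them lie in $\mathcal W_\ell$. Uniformly on this interval, as $k\to\infty$,

$$r^{-k}e_1^\top W(\vartheta)^kb=2\operatorname{Re}\big(\mathrm e^{\mathrm ik\vartheta}e_1^\top\Pi b\big)+o(1).$$

For every large $T$, the intermediate value theorem therefore gives a $\vartheta$ in the interval with $e_1^\top W(\vartheta)^{T+1}b=0$.

Apply Lemma 5 with $j=1$, all $W_k=W(\vartheta)$, and $\omega',\omega''$ empty. The matrices $V_k$ and their inverses have norm at most $C^T$. We can therefore take $\eta=C^{-T}$, and we have $\gamma\ge C^{-T}$. For large $T$ and $\varepsilon\le C^{-T}$, this gives

$$d(\varepsilon)\ge\varepsilon^{-m}\exp(-CT-4L/T).$$

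The choice $T=\lceil\sqrt L\rceil$ is admissible for small $\varepsilon$ and proves the claim. ∎

**Remark 3 (constant bounds).** The lower bound remains valid if tightness is required only for $p_x(0)=0$ and one constant radius $p_s\equiv\bar p$, provided some $G_i\operatorname{diag}(\bar p)$ is nonzero. Let $b_1,b_2,\dots$ be the nonzero columns of that matrix, with parallel columns merged by adding their lengths. Subtracting the outputs along $i\omega$ and $\omega$ shows that $\mathcal C\mathcal A_\omega\mathcal B_i\bar p$ is within $\varepsilon$ of $\sum_l|F_\omega b_l|$.

Run the proof with $b=b_1$. Replacing $W_0$ by $W_0(I+yv^\top/\|y\|^2)$, where $v\perp b_1$ and $\|v\|\le c\|y\|$, replaces $y$ by $y+v$. In this way we can ensure $|y^\top b_l|\ge c\|y\|$ for all $l\ge2$. For $\eta=C^{-T}$, the terms $e_1^\top F_\omega b_l$ with $l\ge2$ then keep their signs on all the words used. Their contribution is the response of a system of order $n$ and can be subtracted.

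**Remark 4 (changes of coordinates).** The lower bound of Theorem 2 also holds when the observer matrices depend on $t$ and on $\sigma(t-h),\dots,\sigma(t)$ for a fixed $h$, with $C$ depending on $h$. This includes observers that change coordinates at switching instants.

To see this, append to each $\omega_k$ a fixed word of length $h\ell$ whose product is proportional to $W(\vartheta)^h$, and use $W(\vartheta)^{h+1}$ in place of $W(\vartheta)$. The blocks have fixed lengths, and the observer matrices along block $k$ depend only on $a_k$. Thus $g$ still has width $d$.

## 5 Application to polytopic and switched linear systems

### 5.1 Convex sets of modes

Let $E_{jk}(t)=I+te_je_k^\top$ for $j\ne k$. Let $P$ be the cyclic permutation $Pe_j=e_{j+1}$, with indices taken modulo $n$. We use the identities

$$PE_{jk}(t)P^{-1}=E_{j+1,k+1}(t),\qquad E_{jl}(t)=E_{jk}(t)E_{kl}(1)E_{jk}(-t)E_{kl}(-1),\tag{14}$$

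the second for distinct $j,k,l$.

**Proposition 2.** *For all pairs $(F',F'')$ outside a proper algebraic subset, every convex set containing $F'$ and $F''$ is accessible.*

*Proof.* Put $F(\vartheta)=F'+\vartheta(F''-F')$ and consider the maps

$$(\varsigma,\vartheta_1,\dots,\vartheta_\ell)\mapsto\varsigma F(\vartheta_\ell)\cdots F(\vartheta_1).$$

First take $F(\vartheta)=PE_{12}(\vartheta)$ with $\vartheta\in\mathbb R$. By (14) and $P^n=I$, the products include all the $E_{jk}(t)$, hence all matrices of determinant one. By Sard's theorem, one of these maps has a surjective differential somewhere.

Thus, for some $\ell$, an $n^2\times n^2$ minor of the Jacobian is a nonzero polynomial in $(F',F'',\varsigma,\vartheta_1,\dots,\vartheta_\ell)$. Outside a proper algebraic set of pairs, it is a nonzero polynomial in the remaining variables. It is then nonzero at some point of $(1,2)\times(0,1)^\ell$, whose image is interior to $\mathcal W_\ell$. ∎

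When $G_i=G$ for all $i$, we say that *the signs settle* if, for each sufficiently large $k$, no entry of $F_\omega[I\ \ G]$ takes both positive and negative values over the words of length $k$. Positive systems are examples.

**Theorem 3.** *Let Assumption 1 hold, and let $\Sigma$ be convex and accessible.*

*(a) If $\Sigma$ contains an oscillatory matrix, then Assumption 2 holds, and so does (1).*

*(b) Suppose that all $F_i$ are invertible and that $G_i=G$. If the signs settle, then $d(\varepsilon)\le\varepsilon^{-m+c}$ for small $\varepsilon$. Otherwise $d(\varepsilon)=\varepsilon^{-m+o(1)}$.*

*Proof.* Suppose that $\mathcal W_{\ell_0}$ has nonempty interior. Then $\Sigma$ contains an invertible matrix, so $\mathcal W_\ell$ has nonempty interior for every $\ell\ge\ell_0$.

Consider the map that sends a scalar $\varsigma$ and $\ell$ matrices of the affine hull of $\Sigma$ to their product. Call an $\ell$-tuple in the relative interior of $\Sigma$ *regular* if its product is invertible and this map has a surjective differential there, with $\varsigma=3/2$. The rank of the differential is the same for all $\varsigma\ne0$. By Sard's theorem and polynomiality, regular tuples are dense for every $\ell\ge\ell_0$. The product of a regular tuple, multiplied by $3/2$, is interior to $\mathcal W_\ell$.

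(a) Let $F\in\Sigma$ be oscillatory, and let $\vartheta_j$ be the arguments of its dominant eigenvalues. By Dirichlet's approximation theorem, there are arbitrarily large $\ell$ for which each $\mathrm e^{\mathrm i\ell\vartheta_j}$ is close to $\mathrm e^{\mathrm i\vartheta_j}$. For such $\ell$, the matrix $F^\ell$ is oscillatory. A regular tuple close to $(F,\dots,F)$ gives Assumption 2.

(b) Suppose that the signs settle from length $T\ge3$ onwards. Use Lemma 3 for $|\omega|<T$. For $T\le|\omega|<q$, we have $|F_\omega b|=S_{|\omega|,b}F_\omega b$ with diagonal sign matrices $S_{k,b}$. These responses are produced exactly by a chain of copies of the plant for each column $b$ of $[I\ \ G]$. For $|\omega|\ge q$, use the upper bound $C\lambda^{|\omega|}\mathbf 1$, produced by a scalar chain. With a suitable $q=O(L)$, Lemma 1 gives $d(\varepsilon)=O(L\,\varepsilon^{-m+1/(2T)})$.

Suppose now that the signs do not settle, and fix $T$. There are two words of the same length, at least $(2T+3)\ell_0$, on which some $e_j^\top F_\omega b$ has opposite strict signs. Cut both at the same positions into $2T+3$ blocks of length at least $\ell_0$. Perturb the blocks to make them regular, keeping the two signs.

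Replace the blocks of one word by those of the other, one at a time. At some step the value passes from positive to nonpositive. By convexity, moving that one block along a segment produces a word with $e_j^\top F_\omega b=0$. All its other blocks are regular, so at least $T+1$ consecutive ones are.

Apply Lemma 5 to these blocks, absorbing the rest into $\omega'$ and $\omega''$. The vectors $b'$ and $y$ are nonzero because the modes are invertible. We obtain $d(\varepsilon)\ge c_T\,\varepsilon^{-m+4/T}$ for small $\varepsilon$. Since $T$ is arbitrary, Theorem 1(a) completes the proof. ∎

**Example.** Consider a damped oscillator with one varying coefficient,

$$F_\vartheta=0.9\begin{bmatrix}0&-1\\1&\vartheta\end{bmatrix},\qquad0\le\vartheta\le0.1.$$

These matrices are oscillatory and have norm at most $0.99$. A product of three of them is a fixed invertible matrix times $E_{12}(\vartheta_3)E_{21}(-\vartheta_2)E_{12}(\vartheta_1)$. For $\vartheta_2\ne0$, the latter locally parametrizes the matrices of determinant one, so $\Sigma$ is accessible. Hence $d(\varepsilon)=\varepsilon^{-1}\mathrm e^{-\Theta(\sqrt L)}$, whereas order $O(L)$ suffices for any frozen value of $\vartheta$.

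### 5.2 Systems with three modes

Assumption 2 cannot hold for a finite set of modes. Proposition 1 still applies if products approximate the matrices $H_k$ much faster than they decay.

**Theorem 4.** *Let $q\ge2$ be an integer, $N=q(q+1)$ and $\rho=(1+2/N)^{-1}$. The system with the three modes*

$$\rho P,\qquad\rho E_{12}(1/N),\qquad\rho E_{12}(-1/N)$$

*and any input matrices satisfies Assumption 1. For all sufficiently small $\varepsilon$,*

$$d(\varepsilon)\ge\varepsilon^{-(n-1)+C_n/\sqrt{\ln q}},$$

*where $C_n$ depends only on $n$. Consequently, the supremum of $\liminf_{\varepsilon\to0}\ln d(\varepsilon)/\ln(1/\varepsilon)$ over three-mode systems satisfying Assumption 1 equals $n-1$. No system with finitely many modes that satisfies Assumption 1 attains this value.*

*Proof.* Each mode has norm at most $\rho(1+1/N)<1$, which gives Assumption 1. Define the *length* of a matrix as the least number of factors $P$ and $E_{12}(\pm1/N)$ whose product it is. Below, $C_n$ may change from line to line.

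*Step 1: coarse elementary matrices.* By (14), $E_{jk}(h/N)$ has length at most $C_n(N+|h|)$ for every integer $h$. Let $D_{jk}(a)$ be the diagonal matrix with $a$ in position $j$, $1/a$ in position $k$, and ones elsewhere. Then

$$D_{jk}(a)=E_{jk}(a)E_{kj}(-1/a)E_{jk}(a-1)E_{kj}(1)E_{jk}(-1).\tag{15}$$

Take $a=q/(q+1)$ and $D=D_{jk}(a)$. Since $Na$ and $N/a$ are integers, $D$ and $D^{-1}$ have length at most $C_nN$. Moreover, $DE_{jk}(t)D^{-1}=E_{jk}(a^2t)$.

*Step 2: fine elementary matrices.* Put $u=(q+1)^2\le2N$. Let $r\ge1$ be an integer, and let $t\in[-2,2]$ satisfy $Nt\in u^{-r}\mathbb Z$. Since $q^2$ and $u$ are coprime, there is an integer $h_r\in[0,u)$ with $Nt-h_ra^{2r}\in u^{-(r-1)}\mathbb Z$. Repeating this gives

$$Nt=\sum_{l=0}^rh_la^{2l},$$

with integers $h_l\in[0,u)$ for $l\ge1$ and an integer $h_0$ with $|h_0|\le2N+ru$. Therefore

$$E_{jk}(t)=E_{jk}(h_0/N)\,D\,E_{jk}(h_1/N)\,D\cdots D\,E_{jk}(h_r/N)\,D^{-r}$$

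has length at most $C_nrN$.

*Step 3: all matrices near the identity.* Let $H$ lie in a small neighborhood of $I$ that depends only on $n$. By Gaussian elimination and (15), $(\det H)^{-1/n}H$ is a product of at most $C_n$ matrices $E_{jk}(t)$ with $|t|\le2$. Round these parameters and apply Step 2. Since $\rho^{-N}\le\mathrm e^2$, we obtain a word $\omega$ and a scalar $\varsigma$ such that

$$0<\varsigma\le\mathrm e^{C_nr},\qquad\|\varsigma F_\omega-H\|\le C_nu^{-r}.\tag{16}$$

*Step 4: the lower bound.* We may assume that $q$ is large, because otherwise the bound is trivial for large $C_n$. Take $T=\lceil\sqrt{\ln q}\rceil$ and $r=\lceil L/\ln u\rceil$. Fix $\eta$ satisfying (10), independent of $\varepsilon$, and small enough for Step 3 to apply to the matrices $H_k$ of (13) with $y=e_1$ and $b=e_n$.

Choose $(\omega_k,\varsigma_k)$ for $H_k$ by (16). For an $\varepsilon$-tight observer of order $d$, the function

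$$g=\sqrt m\,\varsigma_0\cdots\varsigma_T\,e_1^\top\mathcal C\mathcal A_{\omega_0\cdots\omega_T}\hat b$$

has width $d$. By Lemma 1, (13) and (16),

$$\big|g-|Z|\big|\le\sqrt m\,\mathrm e^{C_nr(T+1)}\varepsilon+Cu^{-r}\le C\varepsilon^{1-C_n/\sqrt{\ln q}}.$$

Proposition 1 now gives $d\ge c\,\varepsilon^{-(m-4/T)(1-C_n/\sqrt{\ln q})}$, which implies the stated bound. The last two assertions follow by letting $q\to\infty$ and applying Theorem 1(c). ∎

## 6 Conclusion

For stable systems that satisfy the accessibility and oscillation hypothesis, the least order of an $\varepsilon$-tight linear observer is $\varepsilon^{-(n-1)}\exp(-\Theta(\sqrt{\ln(1/\varepsilon)}))$. For stable switched systems, the worst-case exponent is $n-1$ already with three modes. In both settings the cost comes from the linear output map. Cooperativity does not change these exponents, whereas absolute values at the output reduce the order to $O(\ln(1/\varepsilon))$. The constant in front of $\sqrt{\ln(1/\varepsilon)}$ and the exponent of a given finite set of modes remain to be determined.
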